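\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb,url,fullpage}
\newcommand{\win}{\mathrm{win}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\pf}[1]{\medskip\noindent\hspace{1em}{\itshape Proof of #1:} }
\newcommand{\done}{\hspace*{\fill}$\clubsuit$\medskip}
\newcommand{\fin}{\hspace*{\fill}$\Box$}

\title{Computing Near-optimal Randomized Supervisors for Discrete-event Systems under Real-time Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the zero-sum game between the supervisor of a finite discrete-event system and an unknown adversary, from a given finite set, that tampers with its sensor readings. Wakaiki, Tabuada, and Hespanha characterized when the supervisor can avoid every mistake, and left open the computation of mixed saddle-point policies when it cannot. We treat this problem for finite-state adversaries that edit the readings in real time and observe the plant, but not the supervisor's coins or its decisions on events that are not attempted. For every $\delta>0$ we compute, to within $\delta$, the optimal probability of never making a mistake over an infinite horizon, together with a $\delta$-optimal finite-state supervisor and a $\delta$-optimal attack. No observability, discounting, or mixing assumption is needed. For a fixed system, the game reduces to a horizon $\exp(\mathrm{poly}(1/\delta))$, and we show that a horizon $\exp(\Omega(1/\delta))$ can be necessary. Already for attacks that insert and delete symbols, an exact saddle point need not exist, and it is undecidable whether the value is at least $1/4$. For two decentralized supervisors with shared randomness, the value cannot even be approximated.
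\end{abstract}

\section{Introduction}

A \emph{discrete-event system} (DES) moves between finitely many states as events occur. A \emph{supervisor} reads a log of sensor outputs and disables some of the events, so that the strings that can occur are exactly those of a desired language $K$. In computer security the events include requests for access, and the log may have been edited by an intruder. The supervisor can then make two kinds of mistake: it can admit an event that should be blocked, or block one that should be admitted.

\medskip

Wakaiki, Tabuada, and Hespanha \cite{WTH} formulated this as a game against several possible adversaries. They proved that the supervisor can win with certainty if and only if $K$ is controllable and observable under the attacks. Observability is a strong requirement. For insertion and deletion attacks, the right decisions must remain determined after discarding all symbols that any \emph{two} adversaries can touch. For systems that fail their test, they conjectured that saddle-point policies are mixed, and left open how to compute such policies efficiently. We consider this question: how safe can an arbitrary system be made with the sensors it has, and by which supervisor?

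\medskip

The difficulty is the infinite horizon. The game with logs of length at most $T$ is a matrix game, and its value $v_T$ decreases to the true value $v$. This gives upper bounds on $v$, but neither a stopping rule nor a supervisor that can run forever. The state is hidden and need never reset, and a small risk taken repeatedly leads to a certain loss. Searching through finite-state randomized supervisors does not help by itself, because the guarantee of a \emph{given} supervisor of this kind cannot be approximated (Remark~\ref{re:verify}).

\medskip

Our main result is that the game can nevertheless be solved to any accuracy (Section~\ref{se:main}). It holds for every finite plant, regular specification, and finite set of finite-state attacks, provided that the adversary cannot retract symbols already delivered and learns the supervisor's decisions only through the events it attempts. We prove that
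\[
 0\le v_T-v=O\big((\log T)^{-1/c}\big),
\]
with computable constants that depend on the system, and we construct near-optimal finite-state supervisors. The tool is a randomized \emph{log compressor}. This is a finite-state machine that maintains a fictitious log of bounded length while it reads the true one. Feeding the fictitious log to any supervisor that is good for the bounded horizon gives a supervisor that is almost as good forever. The loss is incurred once and does not accumulate over time.

\medskip

The second part of the paper shows the limits of this result. For the output-symbol attacks of \cite{WTH}, the gap $v_T-v$ can be $\Omega(1/\log T)$, and the conjectured saddle point can fail to exist (Section~\ref{se:slow}). Whether $v\ge1/4$ is undecidable, even if each adversary alone can be defeated with certainty, and approximation is NP-hard (Section~\ref{se:exact}). Thus no efficient general algorithm exists unless $\mathrm{P}=\mathrm{NP}$. For two decentralized supervisors that share their coins, no approximation algorithm exists at all (Section~\ref{se:dec}).

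\medskip

Work since \cite{WTH} has extended worst-case guarantees to transducer attacks \cite{Wang}, joint sensor and actuator attacks \cite{Zheng}, and nonblocking objectives \cite{Su,LinYin}. Switching between supervisors was proposed as a defense in \cite{MTD}, and games on single decisions with manipulated sensors are treated in \cite{Hespanha}. We know of no earlier approximation algorithm for the game considered here, even without attacks. In partially observed stochastic models, infinite-horizon values cannot be approximated in general \cite{MHC}. Recent positive results assume a Doeblin condition with public actions and signals \cite{CLSZ}, or a single player and posterior-deterministic transitions \cite{FGKPV}. Our game has private information on both sides and no mixing. We rely instead on the absence of chance moves, and on the fact that the supervisor's choices affect the run only by ending it with a mistake.

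\medskip

Two ingredients of the compressor are known. Lemma~\ref{le:rank} is a version of Colcombet's deterministic form \cite{Col07,Col11} of Simon's factorization theorem \cite{Simon}. The first part of Lemma~\ref{le:window} is the local repetition lemma of Feige, Koren, and Tennenholtz \cite{FKT}; see also \cite{Drucker}, and \cite{TW} for related Ramsey phenomena in sequences of random variables. We include proofs of both. The new part is the construction that combines them to control an unbounded number of decisions.

\section{Background on supervisory control under attacks}\label{se:back}

The plant is a finite deterministic automaton $G$ with event set $\Sigma=\Sigma_c\cup\Sigma_{uc}$, split into controllable and uncontrollable events. It generates a prefix-closed language $L$. The desired language $K\subset L$ is nonempty, prefix closed, and generated by a finite deterministic automaton $G_K$. The empty string is $\epsilon$. The observation map $P:\Sigma\to\Delta\cup\{\epsilon\}$, with $\Delta$ finite and nonempty, is extended to strings symbol by symbol. A \emph{supervisor} is a map
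\[
 f:\Delta^*\to\Gamma:=\{\gamma\subset\Sigma:\Sigma_{uc}\subset\gamma\},
\]
where $f(y)$ is the set of events enabled when the log is $y$.

\medskip

A \emph{finite-state attack} $A$ is a nondeterministic transducer with finitely many states. Each transition reads an element of $\Delta\cup\{\epsilon\}$ and writes an element of $\Delta\cup\{\epsilon\}$, and every symbol can be read in every state. We write $A(u)$ for the set of strings it can write from its initial state while reading $u$. For $\alpha\subset\Delta$, the \emph{output-symbol attack} $A_\alpha$ is the one-state transducer that copies its input, except that it may insert and delete symbols of $\alpha$.

\medskip

Let $\mathcal A$ be a finite nonempty set of attacks. The language $K$ is \emph{controllable} if $K\Sigma_{uc}\cap L\subset K$. It is \emph{observable for $\mathcal A$} if there are no $w,\bar w\in K$, $A,\bar A\in\mathcal A$, and $\sigma\in\Sigma$ with $A(P(w))\cap\bar A(P(\bar w))\ne\emptyset$, $w\sigma\in K$, and $\bar w\sigma\in L\setminus K$. By \cite[Theorem~1]{WTH}, both properties hold if and only if some supervisor satisfies
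\begin{equation}\label{eq:perfect}
 \sigma\in f(y)\iff w\sigma\in K
 \qquad\text{whenever } w\in K,\ w\sigma\in L,\ A\in\mathcal A,\ y\in A(P(w)).
\end{equation}

\section{Randomized supervisors under attacks}\label{se:game}

The mixed game is not formalized in \cite{WTH}, and we use the following real-time version. A \emph{randomized supervisor} is a probability distribution on supervisors. The distribution is public and the drawn $f$ is secret. The adversary secretly selects $A\in\mathcal A$ and also drives the plant. The event string $w$ and the log $y$ are initially empty. In each move, the adversary either takes a transition of $A$ that reads $\epsilon$, or \emph{attempts} an event $\sigma$ with $w\sigma\in L$:
\begin{itemize}
\item If $w\sigma\in K$, the supervisor makes a mistake when $\sigma\notin f(y)$. Otherwise $\sigma$ occurs and, if $P(\sigma)\neq\epsilon$, the adversary takes a transition of $A$ that reads $P(\sigma)$.
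\item If $w\sigma\notin K$, the supervisor makes a mistake when $\sigma\in f(y)$. Otherwise the attempt is blocked and the game continues.
\end{itemize}
Whatever $A$ writes is appended to $y$. The supervisor wins if it never makes a mistake. The adversary sees the outcome of each attempt, and nothing else about $f$. Until the first mistake these outcomes are dictated by $K$, so a pure policy of the adversary is just a sequence of moves.

\medskip

We describe the game by a graph. An \emph{arena} has a finite set $Q$ of $n\ge2$ nodes, an initial node, edges labeled by $\Delta\cup\{\epsilon\}$, and a set $C(q)\subset\Gamma$ for each node $q$. The \emph{log} of a path is the concatenation of its labels. For a path $\pi$ starting at any node, let $\win(f,\pi)=1$ if
\[
 f(y)\in C(q)\quad\text{whenever a finite prefix of $\pi$ has log $y$ and ends at $q$,}
\]
and let $\win(f,\pi)=0$ otherwise. A \emph{play} is a path from the initial node. Paths are finite unless stated otherwise. A lower bound on the winning probability for all finite plays extends to infinite plays by monotone convergence.

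\medskip

For our game, take a node $q$ with $C(q)=\Gamma$ for each triple formed by a state of $G$, a state of $G_K$, and a state of one of the attacks. For each event $\sigma$ that can be attempted there, add an $\epsilon$-edge to a new node $(q,\sigma)$, whose set $C$ consists of the $\gamma$ that treat $\sigma$ correctly. Further edges implement the moves above and are labeled by what the attack writes. An initial node with $C=\Gamma$ selects the attack. The number $n$ is polynomial in the size of the data.

\medskip

The \emph{game of horizon $T$} allows only the plays whose log has length at most $T$.

\begin{proposition}\label{pr:value}
The game of horizon $T$ has a rational value $v_T$, which can be computed along with optimal policies. The game without a horizon has the value $v:=\lim_T v_T$, and some randomized supervisor wins every play with probability at least $v$. For the arena of a DES, $v=1$ if and only if $K$ is controllable and observable for $\mathcal A$.\fin
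\end{proposition}

\pf{Proposition~\ref{pr:value}}
With horizon $T$, only finitely many values of $f$ matter. A play matters only through the set of pairs (log, node) that it visits, and these sets can be listed by a finite graph search. We obtain a finite matrix game, which is solved by linear programming. The sequence $v_T$ is nonincreasing, and the adversary can hold every supervisor to any $v_T$.

The space $\Gamma^{\Delta^*}$ is compact and each $\win(\cdot,\pi)$ is continuous. The distributions that guarantee $v$ at horizon $T$ therefore form a decreasing sequence of nonempty weakly compact sets. Any member of their intersection guarantees $v$ on all plays.

There are countably many plays. Hence $v=1$ if and only if a single $f$ wins all of them, which is \eqref{eq:perfect}.\done

In our constructions, a plant state \emph{demands} a controllable event if that event labels a self-loop there. It \emph{forbids} the event if the event leads to a distinguished dead state. The language $K$ consists of the strings that avoid the dead state.

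\begin{example}[Two services and a trusted clock]\label{ex:clock}
Two services are accessed through controllable events $\sigma_a$ and $\sigma_b$. We encode the decisions on them by signs $a,b\in\{\pm1\}$, with $+1$ for enabling. The uncontrollable events are a clock tick $\tau$ and $\beta_1,\dots,\beta_4$. From the initial state $0$ there are four branches
\[
 0\xrightarrow{\ \beta_k\ }(k,1)\xrightarrow{\ \tau\ }(k,2)\xrightarrow{\ \beta_k\ }(k,3),\qquad k=1,\dots,4,
\]
with $\tau$-loops at $0$ and $(k,2)$. The states $(k,1)$ and $(k,3)$ each demand or forbid one event. For each sign $s$, one branch requires first $a=s$ and then $b=s$, and another requires first $b=s$ and then $a=-s$. The map $P$ is the identity, and the only attack is $A_\alpha$ with $\alpha=\Sigma\setminus\{\tau\}$.

Tossing fair coins at each tick wins with probability at least $1/4$. Section~\ref{se:slow} shows that $v=1/4$, although the supervisor can do noticeably better for an exponentially long time.\fin
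\end{example}

\begin{remark}[Evaluating a given supervisor]\label{re:verify}
Let the plant produce an arbitrary observable word and an end marker, and then forbid $\sigma$. Let the supervisor run a probabilistic automaton on the word and enable $\sigma$ upon acceptance. Its guarantee is one minus the supremum of the acceptance probabilities, a number that no algorithm can approximate to arbitrary precision \cite{MHC}. A synthesis method must therefore supply its own proof of performance.\fin
\end{remark}

\section{Computation of near-optimal supervisors}\label{se:main}

A randomized supervisor is \emph{finite-state} if it is implemented by a finite probabilistic automaton with rational probabilities that reads the log and whose state determines the enabled events. The following theorem is our main result.

\begin{theorem}\label{th:main}
There is a computable function $c(n)=2^{2^{O(n^2)}}$ such that, for every arena with $n$ nodes, every rational $\delta\in(0,1/2]$, and every integer
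\[
 T\ge(|\Delta|+1)^{(n/\delta)^{c(n)}},
\]
the following hold:
\begin{enumerate}
\item $v\le v_T\le v+\delta$;
\item one can compute a finite-state randomized supervisor that wins every play, of any length, with probability at least $v_T-\delta$.\fin
\end{enumerate}
\end{theorem}

This supervisor and an optimal attack for horizon $T$ form a $\delta$-saddle point: neither player can gain more than $\delta$ by deviating. Since the theorem holds for all arenas, it also covers the variants in which the run ends at the first blocked attempt, or in which the supervisor is judged on all feasible events at once.

\subsection{Log compressors}

The \emph{type} of $y\in\Delta^*$ is the relation
\[
 \varphi(y):=\{(p,q)\in Q\times Q:\text{some path from $p$ to $q$ has log }y\}.
\]
With relations composed from left to right, $\varphi(yy')=\varphi(y)\varphi(y')$. Thus $M:=\varphi(\Delta^*)$ is a monoid with identity $\varphi(\epsilon)$, and $|M|\le2^{n^2}$. For each $g\in M$ fix a string $[g]$ of type $g$ and length less than $|M|$. We first expose, online, the repetitions in a long log.

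\begin{lemma}\label{le:rank}
Let $H:=|M|^2$. One can compute sets $E_1,\dots,E_H\subset M$ satisfying
\begin{equation}\label{eq:absorb}
 ee'=e\qquad\forall e,e'\in E_l,
\end{equation}
and a deterministic finite-state machine that gives each arriving symbol a rank in $\{1,\dots,H\}$, with the following property.
\begin{itemize}
\item[(R)] If positions $t<t'$ have rank $l$ and all positions between them have smaller rank, then the string in positions $t+1,\dots,t'$ has its type in $E_l$.\fin
\end{itemize}
\end{lemma}

\pf{Lemma~\ref{le:rank}}
The machine keeps a stack of the types of consecutive factors whose concatenation is the log. When a symbol arrives, it pushes the type of that symbol. Call the result $(a_1,\dots,a_k)$ and put $s_i:=a_i\cdots a_k$, so that $Ms_1\subset\dots\subset Ms_k$. If $Ms_i=Ms_{i+1}$ for some $i$, the machine takes the least such $i$ and merges the entries $i,\dots,k$ into the single entry $s_i$. All inclusions are now strict, so the height is at most $|M|$.

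Number the pairs (height, top entry) from $1$ to $H$, giving larger numbers to smaller heights. The rank of the symbol is the number of the current pair. If $l$ is the number of $(k,a)$, put $E_l:=\{e\in Ma:ae=a\}$. For $e=ga$ and $e'$ in $E_l$ we have $ee'=gae'=ga=e$.

Let $t,t'$ be as in (R), with pair $(k,a)$, and let $e$ be the type of the string in positions $t+1,\dots,t'$. The height stays at least $k$ in between, so the first $k-1$ entries are untouched. Hence $ae=a$. At time $t'$ a merge takes place with $i=k$. Just before it, $s_{k+1}$ is the type of a suffix of that string. Thus $e\in Ms_{k+1}=Ms_k=Ma$.\done

A \emph{ranked string} is a string over $\Delta\times\{1,\dots,H\}$ that satisfies (R). Every factor of a ranked string is ranked. Ranks are ignored when we speak of types and of logs of paths. Let $W_l$ be the set of ranked strings in which every symbol, except possibly the last, has rank at most $l$. Thus $W_0$ consists of the strings of length at most one, and $W_H$ contains all ranked strings.

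Cutting a nonempty $y\in W_l$, $l\ge1$, after each nonfinal symbol of rank $l$ divides it into \emph{pieces}. Every piece lies in $W_{l-1}$, and every piece other than the first and the last has its type in $E_l$. We cut a path with log $y$ in the same way, immediately before the edge that writes the first symbol of each new piece.

\medskip

A \emph{display machine} is a finite probabilistic automaton, with rational probabilities, that reads a ranked string and shows a string over $\Delta$ in each state. Initially it shows $\epsilon$. It has \emph{size $B$} if it comes with a set $U$ of at most $B$ strings, each of length at most $B$, that contains everything it shows. Fixing its coin tosses gives a \emph{run} $h$, where $h(y)$ is the string shown after reading $y$. We do not require $h(y)$ to extend the strings shown earlier.

\begin{definition}\label{de:comp}
A \emph{$(B,\eta)$-compressor} for a prefix-closed set $W$ of ranked strings is a finitely supported rational distribution on display machines of size $B$ such that, for every $y\in W$:
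\begin{itemize}
\item[(C1)] $\varphi(h(y))=\varphi(y)$ for every machine and every run;
\item[(C2)] for every path $\pi$ with log $y$ there is a random path $\pi'$, distributed jointly with the machine and its run, that has the endpoints of $\pi$ and the log $h(y)$, and satisfies
\[
 \E\Big[\psi(h(y))\big(\win(f,\pi')-\win(f\circ h,\pi)\big)\Big]\le\eta
\]
for every supervisor $f$ and every $\psi:\Delta^*\to[0,1]$.\fin
\end{itemize}
\end{definition}

In $\win(f\circ h,\pi)$, the map $h$ is applied to the ranked prefixes of $y$. We call $\pi'$ the \emph{shadow} of $\pi$. It does not depend on $f$ or $\psi$. Condition (C2) says that a long attack on $f\circ h$ is at most $\eta$ more dangerous than a random short attack on $f$. The weight $\psi$ accounts for what happens afterwards, and allows compressors to be concatenated. We write $f_z(u):=f(zu)$.

\begin{lemma}\label{le:concat}
Take $m$ independent machines from a $(B,\eta)$-compressor for $W_{l-1}$, where $B\ge2$. On a string with pieces $y^1,\dots,y^k$, $k\le m$, run the $i$th machine on $y^i$ with independent coins, and show $h_1(y^1)\cdots h_k(y^k)$. This is a $(B^m,m\eta)$-compressor for the strings of $W_l$ with at most $m$ pieces.\fin
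\end{lemma}

\pf{Lemma~\ref{le:concat}}
There are at most $B^m$ strings shown, of length at most $mB\le B^m$, and (C1) is clear. If $y=\epsilon$, take $\pi'=\pi$. Otherwise cut $\pi$ into $\pi_1,\dots,\pi_k$ and let $\pi'$ be the concatenation of their shadows, generated independently. Put
\[
 z_i:=h_1(y^1)\cdots h_{i-1}(y^{i-1}),\qquad
 V_i:=\win(f_{z_i},\pi_i'),\qquad R_i:=\win(f_{z_i}\circ h_i,\pi_i).
\]
The random variable in (C2) equals
\[
 \sum_{i=1}^k\psi(h(y))\,R_1\cdots R_{i-1}(V_i-R_i)V_{i+1}\cdots V_k .
\]
In the $i$th term, condition on the randomness of all pieces other than the $i$th. Then $z_i$ is fixed, and the factor multiplying $V_i-R_i$ is a $[0,1]$-valued function of $h_i(y^i)$. By (C2), the term has mean at most $\eta$.\done

\subsection{Compressing unboundedly many pieces}

The next lemma removes the bound on the number of pieces. It is the central step in the proof of Theorem~\ref{th:main}.

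\begin{lemma}\label{le:star}
There is an absolute constant $c_0$ with the following property. Let $d\ge8n$ and $B\ge\max\{2,|M|\}$ be integers. From a $(B,d^{-4})$-compressor for $W_{l-1}$ one can compute a $(B',1/d)$-compressor for $W_l$, where $B\le B'\le B^{d^{c_0}}$.\fin
\end{lemma}

The compressor invents a long random history. It groups the true pieces into blocks, and processes each block as if it occurred at a random point of that history. A true path consists of loops and at most $n$ other blocks. The shadow reproduces the other blocks, in their correct order, at points of the history where $f$ behaves in nearly the same way. It accounts for all repetitions of a loop at once, by making many random tests. The following lemma supplies a suitable part of the history for both purposes.

\medskip

Let $N=N_0\kappa^S$, with integers $\kappa\ge2$ and $N_0,S\ge1$. To draw a \emph{random window}, choose $s$ uniformly in $\{1,\dots,S\}$, cut $\{1,\dots,N\}$ into consecutive intervals of length $N_0\kappa^s$, and choose one of them uniformly. Cut it into consecutive \emph{subwindows} $I_1,\dots,I_\kappa$ of equal length. This length is at least $N_0$.

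\begin{lemma}\label{le:window}
For all $i,i'\in\{1,\dots,\kappa\}$:
\begin{enumerate}
\item if $\rho_1,\dots,\rho_N\in[0,1]$, then $\E\big|\avg_{j\in I_i}\rho_j-\avg_{j\in I_{i'}}\rho_j\big|\le\sqrt{\kappa/S}$;
\item if $D\subset\{1,\dots,N\}$ and $r\ge1$ is an integer, then $\Pr\big[D\cap I_{i'}\ne\emptyset,\ |D\cap I_i|<2^{r-1}\big]\le\kappa r/S$.\fin
\end{enumerate}
\end{lemma}

\pf{Lemma~\ref{le:window}}
Let $\hat I_0\subset\dots\subset\hat I_S$ be the intervals of lengths $N_0,\dots,N_0\kappa^S$ in these subdivisions that contain a uniformly random point. For uniform $s$, the pair $(\hat I_s,\hat I_{s-1})$ is distributed as the window together with a uniformly chosen subwindow.

The averages of $\rho$ over $\hat I_S,\dots,\hat I_0$ form a martingale in $[0,1]$. Its expected squared increments sum to at most $1/4$. The averages over $I_i$ and over the window therefore differ by at most $\kappa/(4S)$ in mean square, and the same holds for $I_{i'}$. This gives item~1.

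For item~2, put $\lambda(I):=\min\{r,\lceil\log_2(1+|D\cap I|)\rceil\}$. The integers $\lambda(\hat I_s)$ are nondecreasing in $s$ and lie between $0$ and $r$. Hence, except with probability $\kappa r/S$, all subwindows have the same $\lambda$ as the window. Suppose that they do and that $D$ meets the window. Some subwindow contains at most half of the window's points of $D$, so its count has fewer binary digits. The common value of $\lambda$ must then be $r$, which gives $|D\cap I_i|\ge2^{r-1}$.\done

\pf{Lemma~\ref{le:star}}
Write $E:=E_l$, $m:=d^2$, and $\eta:=d^{-4}$. We call the $(B^m,m\eta)$-compressor of Lemma~\ref{le:concat} the \emph{block compressor}. If $E=\emptyset$, the strings of $W_l$ have at most two pieces and the block compressor suffices. Otherwise put
\[
 \kappa:=2n,\quad \Lambda:=B^{m+1},\quad N_0:=4\Lambda^2d^4,\quad
 r:=1+\lceil\log_2(n\Lambda d^2)\rceil,\quad S:=\kappa rd^4,\quad N:=N_0\kappa^S.
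\]

\noindent\emph{Step 1: the machine.} A machine is specified by the following independent draws:
\begin{itemize}
\item an offset $\theta$, uniform in $\{1,\dots,m\}$;
\item $m+1$ machines from the given compressor;
\item for each \emph{slot} $j\in\{1,\dots,N\}$, a machine $\mathcal H_j$ from the block compressor, with string set $U_j$, and then a pair $(u_j,g_j)$ uniform in
\[
 \Lambda_j:=\{(u,g)\in U_j\times M:\varphi(u)g\in E\};
\]
\item a random window, with subwindows $I_1,\dots,I_\kappa$.
\end{itemize}
The set $\Lambda_j$ contains $\{\epsilon\}\times E$ and has at most $\Lambda$ elements.

The first $\theta$ pieces of the input form the \emph{head}, and the next piece is the \emph{bridge}. They are processed as in Lemma~\ref{le:concat}, by the first $\theta+1$ of the $m+1$ machines. If the input continues, let $z_1$ be the string shown at the end of the bridge, and define
\[
 z_{j+1}:=z_j\,u_j\,[g_j].
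\]
The remaining pieces are grouped into \emph{blocks} of $m$ pieces, of which the last may be shorter. When the first symbol of block $t$ arrives, the machine draws a fresh uniform slot $J_t\in I_\kappa$ and starts a fresh run $h_t$ of $\mathcal H_{J_t}$. After a nonempty prefix $y'$ of this block it shows
\[
 z_{J_t}\,h_t(y').
\]
This needs finitely many states. If there is a block, the bridge has a type $e_0\in E$. All blocks before the current one and all strings $u_j[g_j]$ have types in $E$, which $e_0$ absorbs by \eqref{eq:absorb}. This proves (C1).

At most $B^{m+1}(1+NB^m)$ strings are shown, of length at most $B^{m+1}+N(B^m+|M|)$. So $B':=2NB^{2m+1}$ is a valid size. Since $r=O(d^2\log B)$ and $\kappa\le d$, we have $\log B'=O(d^8\log B)$. This gives the stated bound on $B'$.

\medskip
\noindent\emph{Step 2: loops and exits.} To prove (C2), fix $y\in W_l$ and a path $\pi$ with log $y$. A cut of $\pi$ between two pieces is \emph{final} if its node occurs at no later cut. There are at most $n$ final cuts, and each cut starts a block for at most one offset. Call $\theta$ \emph{bad} if some block starts at a final cut. Then
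\begin{equation}\label{eq:badtheta}
 \Pr[\theta\text{ is bad}]\le n/m.
\end{equation}
For bad $\theta$, let $\pi'$ be a \emph{default path}, meaning any path with the endpoints of $\pi$ and log $h(y)$. One exists by (C1). If $y$ has at most $\theta+1$ pieces, use the shadow from Lemma~\ref{le:concat}, whose error is at most $(m+1)\eta$. Until Step~6, we condition on a value of $\theta$ that falls in neither case.

Let $y_1,\dots,y_s$ be the blocks, and let $\pi_t$ be the part of $\pi$ that belongs to $y_t$. Let $p_t$ be its first node, and $e_t$ the type of the first piece of $y_t$. The node $p_t$ recurs at a later cut. Hence $e_t\in E$, and \eqref{eq:absorb} gives
\begin{equation}\label{eq:reach}
 (p_t,p_{t'})\in e_t\qquad\text{for }t\le t'\le s.
\end{equation}
Put $a_1:=1$. Given $a_i$, let $q_i:=p_{a_i}$, let $t_i$ be the last $t\le s$ with $p_t=q_i$, and put $a_{i+1}:=t_i+1$. Stop at the index $k$ with $t_k=s$. The nodes $q_i$ are distinct, so $k\le n$.

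The blocks $a_i,\dots,t_i-1$ form \emph{loop $i$}, a possibly empty path from $q_i$ to $q_i$. Block $t_i$ is \emph{exit $i$}. It leads from $q_i$ to $q_{i+1}$ if $i<k$, and it is the last block if $i=k$. Define
\[
 \bar e_i:=e_{a_i},\qquad Q_i:=\{p:(q_i,p)\in\bar e_i\}.
\]
By \eqref{eq:reach}, $Q_i$ contains $p_t$ for all $t\ge a_i$, and in particular it contains $q_i$. Call $(u,g,x)\in\Delta^*\times M\times Q$ an \emph{$i$-test} if
\[
 (p,x)\in\varphi(u)\ \text{ for some }p\in Q_i,
 \qquad\text{and}\qquad
 g=g'\bar e_i\ \text{ for some }g'\in M\text{ with }(x,q_i)\in g'.
\]

\noindent\emph{Step 3: the shadow.} We build $\pi'$ from left to right in stages $i=1,\dots,k$. During stage $i$ we maintain this property:
\begin{itemize}
\item[$(*_i)$] for every slot $j$ not yet passed and every $p\in Q_i$, the path built so far extends to a path that has log $z_j$ and ends at $p$.
\end{itemize}
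Start with the shadow of the head given by Lemma~\ref{le:concat}. It ends at the node $p_0$ where the bridge begins. For $p\in Q_1$ we have $(p_0,p)\in e_0\bar e_1=e_0$. The part of $z_j$ after the string shown for the head has type $e_0$, so $(*_1)$ holds.

\smallskip
\emph{Tests.} For each $j\in I_{2i-1}$ in increasing order, draw an independent uniform node $x_j$. If $(u_j,g_j,x_j)$ is an $i$-test, extend the path so that it has log $z_ju_j$ and ends at $x_j$. This is possible by $(*_i)$. The property is preserved: for $j'>j$, the rest of $z_{j'}$ has type $g_j=g'\bar e_i$ by \eqref{eq:absorb}, and this relation contains $(x_j,p)$ for all $p\in Q_i$.

\smallskip
\emph{Exit $i<k$.} Write $\Pr_i$ and $\E_i$ for a separate experiment, in which a machine $\mathcal H$ is drawn from the block compressor and run on $y_{t_i}$. Its run is denoted by $\tilde h$ and the shadow of $\pi_{t_i}$ by $\tilde\pi$. Define
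\[
 \omega_j:=|\Lambda_j|\cdot{\Pr}_i\big[\tilde h(y_{t_i})=u_j\mid\mathcal H=\mathcal H_j\big]\cdot\mathbf 1[g_j=\bar e_{i+1}]\ \in[0,\Lambda].
\]
Using fresh randomness, choose the slot $j\in I_{2i}$ with probability
\[
 \omega_j\Big/\max\Big\{|I_{2i}|,\ \sum_{j'\in I_{2i}}\omega_{j'}\Big\},
\]
and choose no slot with the remaining probability. If $j$ is chosen, draw a path from the law of $\tilde\pi$ given $\mathcal H=\mathcal H_j$ and $\tilde h(y_{t_i})=u_j$. Extend the shadow to $q_i$ with log $z_j$, and append the drawn path. The result ends at $q_{i+1}$ with log $z_ju_j$. Since $g_j=\bar e_{i+1}$, property $(*_{i+1})$ holds.

\smallskip
\emph{Exit $k$.} We have $2k-1<\kappa$, so the slot $J_s$ has not been passed. Extend the path to $q_k$ with log $z_{J_s}$. Then append the shadow $\pi_s'$ of $\pi_s$ that goes with the machine $\mathcal H_{J_s}$ and its actual run $h_s$. The resulting path has the endpoints of $\pi$ and log $h(y)$.

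\smallskip
All these random choices are made even if no slot is chosen for some exit. In that event, which we call $\mathsf{abort}$, we let $\pi'$ be a default path. The construction has used neither $f$ nor $\psi$.

\medskip
\noindent\emph{Step 4: the head and the exits.} Fix $f$ and $\psi$, and put $\Psi:=\psi(h(y))$. We use the following indicators.
\begin{itemize}
\item $V_0$ indicates that $f$ wins the shadow of the head, and $R_0$ that $f\circ h$ wins the head.
\item For $1\le i<k$, $V_i$ indicates that a slot $j$ is chosen for exit $i$ and that $f_{z_j}$ wins the path drawn there. Also $V_k:=\win(f_{z_{J_s}},\pi_s')$.
\item For $1\le i\le k$, $R_i:=\win(f_{z_{J_t}}\circ h_t,\pi_t)$ with $t=t_i$.
\item $Z$ indicates that all tests pass, that is, $f(z_ju_j)\in C(x_j)$ whenever $1\le i\le k$, $j\in I_{2i-1}$, and $(u_j,g_j,x_j)$ is an $i$-test.
\end{itemize}
By construction,
\begin{equation}\label{eq:virtual}
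 \win(f,\pi')\le\mathbf 1_{\mathsf{abort}}+ZV_0V_1\cdots V_k.
\end{equation}
We now replace each $V_i$ by $R_i$ in $\E[\Psi ZV_0\cdots V_k]$.

First condition on the window, $J_s$, the head and bridge, the slots before $I_\kappa$, and the shadow's choices up to those slots. This fixes $z_{J_s}$ and $Z,V_0,\dots,V_{k-1}$. The machine $\mathcal H_{J_s}$ is still a fresh draw from the block compressor, and $\Psi$ is a function of $h_s(y_s)$. By (C2), replacing $V_k$ by $R_k$ lowers the expectation by at most $m\eta$.

Next condition on all randomness except that of the head. The factor multiplying $V_0$ is then a $[0,1]$-valued function of the string shown at the end of the head. By Lemma~\ref{le:concat}, replacing $V_0$ by $R_0$ costs at most $m\eta$.

Now fix $1\le i<k$. For every slot $j$ put
\[
 \rho_j:=\E_i\big[\win(f_{z_j}\circ\tilde h,\pi_{t_i})\mid\mathcal H=\mathcal H_j\big],\qquad
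 \nu_j:=\E_i\big[\win(f_{z_j},\tilde\pi)\mid\mathcal H=\mathcal H_j,\ \tilde h(y_{t_i})=u_j\big],
\]
with $\nu_j:=0$ if $\omega_j=0$. Let $\mathcal F_{j-1}$ record the window, the head and bridge, and the draws of the slots before $j$. It determines $z_j$. Every possible value $u$ of $\tilde h(y_{t_i})$ has its type in $E$, so $(u,\bar e_{i+1})\in\Lambda_j$ whenever $\mathcal H_j$ can produce $u$. Averaging over the uniform pair $(u_j,g_j)$ and then over $\mathcal H_j$ gives
\[
 \E[\omega_j\mid\mathcal F_{j-1}]=1,\qquad
 \E[\omega_j\nu_j-\rho_j\mid\mathcal F_{j-1}]
 =\E_i\big[\win(f_{z_j},\tilde\pi)-\win(f_{z_j}\circ\tilde h,\pi_{t_i})\big]\le m\eta .
\]
Both $\omega_j$ and $\omega_j\nu_j-\rho_j$ have absolute value at most $\Lambda$. Martingale differences are orthogonal and $|I_{2i}|\ge N_0$, so
\begin{equation}\label{eq:lln}
 \E\Big(1-\avg_{j\in I_{2i}}\omega_j\Big)_+\le\frac{\Lambda}{\sqrt{N_0}},\qquad
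 \E\Big(\avg_{j\in I_{2i}}(\omega_j\nu_j-\rho_j)\Big)_+\le m\eta+\frac{\Lambda}{\sqrt{N_0}}.
\end{equation}
The first expectation is the probability that no slot is chosen for exit $i$. Therefore
\begin{equation}\label{eq:abort}
 \Pr[\mathsf{abort}]\le n\Lambda/\sqrt{N_0}.
\end{equation}

Let $\mathcal G$ record all randomness except, for the exits $i<k$, the shadow's choices, the slots $J_{t_i}$, and the runs $h_{t_i}$. It determines $\Psi,Z,R_0$, and $R_k$. Given $\mathcal G$, the variables $V_1,\dots,V_{k-1}$ are independent, as are $R_1,\dots,R_{k-1}$. Moreover,
\[
 \E[V_i\mid\mathcal G]\le\avg_{j\in I_{2i}}\omega_j\nu_j,\qquad
 \E[R_i\mid\mathcal G]=\avg_{j\in I_\kappa}\rho_j .
\]
The sequence $(\rho_j)$ is independent of the window. So Lemma~\ref{le:window} and \eqref{eq:lln} give
\[
 \E\big(\E[V_i\mid\mathcal G]-\E[R_i\mid\mathcal G]\big)_+\le m\eta+\Lambda/\sqrt{N_0}+\sqrt{\kappa/S}.
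\]
Numbers in $[0,1]$ satisfy $\prod_i\alpha_i-\prod_i\beta_i\le\sum_i(\alpha_i-\beta_i)_+$. Adding the costs of all replacements, we obtain
\begin{equation}\label{eq:swap}
 \E[\Psi ZV_0\cdots V_k]\le\E[\Psi ZR_0\cdots R_k]+(n+1)m\eta+n\big(\Lambda/\sqrt{N_0}+\sqrt{\kappa/S}\big).
\end{equation}

\noindent\emph{Step 5: the loops.} We attribute a mistake of $f\circ h$ at a cut of $\pi$ to the part that ends there. Call slot $j$ \emph{$i$-exposed} if there is an $i$-test $(u,g,x)$ with $(u,g)\in\Lambda_j$ and $f(z_ju)\notin C(x)$. This depends only on $z_j$ and $\mathcal H_j$.

Suppose that $f\circ h$ makes a mistake in a block $t$ of loop $i$, at a node $x$ and after the prefix $y'$ of $y_t=y'y''$. Put
\[
 u:=h_t(y'),\qquad g':=\varphi(y''y_{t+1}\cdots y_{t_i-1}),\qquad g:=g'\bar e_i.
\]
Then $p_t\in Q_i$, $(p_t,x)\in\varphi(y')=\varphi(u)$, and $(x,q_i)\in g'$. Also $\varphi(u)g=\varphi(y_t\cdots y_{t_i-1})\bar e_i\in E$. The mistake means that $f(z_{J_t}u)\notin C(x)$, so $J_t$ is $i$-exposed. Thus, \emph{however long loop $i$ is}, a mistake in it requires an $i$-exposed slot in $I_\kappa$.

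The set of $i$-exposed slots is independent of the window. By Lemma~\ref{le:window}, the probability that it meets $I_\kappa$ but has fewer than $2^{r-1}$ elements in $I_{2i-1}$ is at most $\kappa r/S$.

At an $i$-exposed slot $j\in I_{2i-1}$, the triple $(u_j,g_j,x_j)$ is a failing test with probability at least $1/(n\Lambda)$, conditionally on $\mathcal F_{j-1}$, the earlier tests, and $\mathcal H_j$. Let $Y$ count the $i$-exposed slots of $I_{2i-1}$ that are not preceded by a failing test in $I_{2i-1}$. Summing over the position of the first failure gives $\E[Y]/(n\Lambda)\le1$. If $Z=1$, then $Y$ counts all the $i$-exposed slots of $I_{2i-1}$. By Markov's inequality, the probability that $Z=1$ and there are at least $2^{r-1}$ such slots is at most $n\Lambda2^{1-r}$.

Let $\mathsf{loop}$ be the event that $Z=1$ and $f\circ h$ makes a mistake in some loop. We have shown that
\begin{equation}\label{eq:loop}
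 \Pr[\mathsf{loop}]\le n\big(\kappa r/S+n\Lambda2^{1-r}\big).
\end{equation}

\noindent\emph{Step 6: the bridge and the total error.} Let $\mathsf{bridge}$ be the event that the first mistake of $f\circ h$ along $\pi$ occurs in the bridge. Then
\begin{equation}\label{eq:real}
 ZR_0\cdots R_k\le\win(f\circ h,\pi)+\mathbf 1_{\mathsf{loop}}+\mathbf 1_{\mathsf{bridge}}.
\end{equation}
Up to the end of the bridge, the machine acts as the plain concatenation of the $m+1$ machines, which does not depend on $\theta$. That concatenation has at most one first mistake. Hence the conditional probabilities of $\mathsf{bridge}$ given the $m$ offsets sum to at most $1$.

We combine \eqref{eq:virtual} with \eqref{eq:abort}--\eqref{eq:real}, average over $\theta$, and use \eqref{eq:badtheta}. The expectation in (C2) is at most
\[
 \frac{n+1}{m}+(n+1)m\eta+n\Big(\frac{2\Lambda}{\sqrt{N_0}}+\sqrt{\frac\kappa S}+\frac{\kappa r}{S}+n\Lambda2^{1-r}\Big)
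 \le\frac{6n+2}{d^2}\le\frac1d .
\]
This also covers the offsets for which there is no block, because $(m+1)\eta\le(n+1)m\eta$.\done

\pf{Theorem~\ref{th:main}}
Put $d:=\max\{8n,\lceil1/\delta\rceil\}\le(n/\delta)^2$ and $B_0:=(|\Delta|+1)^{n^2}\ge|M|$. Showing the input itself is a $(B_0,0)$-compressor for $W_0$. Apply Lemma~\ref{le:star} for $l=1,\dots,H$, with $d^{4^{H-l}}$ in place of $d$. This gives a $(B_H,\delta)$-compressor for all ranked strings, with
\[
 \log B_H\le d^{c_04^H}\log B_0 .
\]
Since $H\le4^{n^2}$, we have $B_H\le T$ for $c(n):=2+2c_04^{4^{n^2}}$.

Draw $f$ from a rational optimal policy for horizon $T$. Independently, draw a machine from the compressor, and feed it the log as ranked by Lemma~\ref{le:rank}. The supervisor $f\circ h$ is finite-state, because it consults $f$ only on strings of length at most $T$. The shadow $\pi'$ of any play $\pi$ is a play of horizon $T$ and is independent of $f$. By (C2) with $\psi=1$,
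\[
 \E\,\win(f\circ h,\pi)\ge\E\,\win(f,\pi')-\delta\ge v_T-\delta .
\]
This proves item~2 and shows that $v\ge v_T-\delta$. Proposition~\ref{pr:value} gives $v\le v_T$.\done

\section{Output-symbol attacks}\label{se:symbol}

Output-symbol attacks admit a polynomial-time test for $v=1$ \cite{WTH}. The quantitative problem turns out to be much harder, even for these attacks.

\subsection{Horizon and saddle points}\label{se:slow}

\begin{theorem}\label{th:slow}
In Example~\ref{ex:clock}, $v=1/4$, whereas
\[
 v_T\ge\frac14+\frac1{8(2+\ln(T+1))}\qquad\forall T\ge1.
\]
No distribution on finite or infinite plays holds every supervisor to $1/4$. In particular, the game has no saddle point.\fin
\end{theorem}

An attack that is within $\delta$ of optimal therefore needs logs of length $\exp(\Omega(1/\delta))$. For a fixed system, the horizon in Theorem~\ref{th:main} has the right form, up to the power of $1/\delta$ in the exponent.

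\pf{Theorem~\ref{th:slow}}
Let $a_i,b_i$ be the decisions of $f$ on the log $\tau^i$. Suppose the adversary deletes all symbols of $\alpha$, picks a branch uniformly, and attempts its two controllable events after $i$ and $j$ ticks, where $i<j$. The supervisor wins with probability
\[
 \tfrac14+\tfrac18(a_ib_j-b_ia_j).
\]
Draw a random window with $\kappa=2$ and $N_0=1$, and take $i\in I_1$ and $j\in I_2$ independently and uniformly. Writing bars for averages over the subwindows, the mean of $a_ib_j-b_ia_j$ is at most $\E(|\bar a_1-\bar a_2|+|\bar b_1-\bar b_2|)$. By Lemma~\ref{le:window} this tends to $0$ as $S\to\infty$, uniformly in $f$. Hence $v\le1/4$.

The supervisors used from now on depend only on the number of ticks, which the attack cannot change. Put $N:=T+1$. Inversion of the discrete sine transform of the constant sequence gives
\[
 1=\sum_{\substack{1\le k<N\\ k\text{ odd}}}\zeta_k\sin\frac{\pi kt}{N}\quad(1\le t<N),
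 \qquad \zeta_k:=\frac2N\cot\frac{\pi k}{2N}\in\Big(0,\frac4{\pi k}\Big].
\]
Thus $\zeta:=\sum_k\zeta_k\le2+\ln N$. Draw $\omega=\pi k/N$ with probability $\zeta_k/\zeta$, and an independent uniform phase $\vartheta\in[0,2\pi)$. Given these, draw independent signs $a_i$ and $b_i$ with means $\cos(\omega i+\vartheta)$ and $\sin(\omega i+\vartheta)$. Every sign is then fair, and for $0\le i<j\le T$,
\[
 \E[a_ib_j]=-\E[b_ia_j]=\tfrac12\E\sin(\omega(j-i))=\frac1{2\zeta}.
\]
Each branch is won with probability at least $1/4+1/(8\zeta)$. This proves the bound on $v_T$, and hence also $v=1/4$.

Finally, fix a distribution on plays and view the winning probability as a function of all the signs. For independent fair signs its mean is at least $1/4$. Equality requires that both controllable events of the branch are attempted almost surely. In that case, for some $i<j$, the function has a positive Fourier coefficient at $a_ib_j$ or a negative one at $b_ia_j$, since all contributions to each such coefficient have the same sign. It is then not constant. In either case, some choice of signs wins with probability greater than $1/4$.\done

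\subsection{The exact value}\label{se:exact}

\begin{theorem}\label{th:exact}
It is undecidable whether $v\ge1/4$. This holds even if $P$ is the identity, all attacks are output-symbol attacks, $K$ is controllable, and $K$ is observable for $\{A\}$ for each $A\in\mathcal A$.\fin
\end{theorem}

In these instances the supervisor would win with certainty if it knew its opponent. Uncertainty about the opponent alone makes the exact problem undecidable.

We use the following result of Gimbert and Oualhadj \cite{GO}: for probabilistic automata with transition probabilities in $\{0,1/2,1\}$, it is undecidable whether some word is accepted with probability greater than $1/2$. It was also used in \cite{Paul}, for memoryless resolution of nondeterminism. Our encoding of assignments by conflicting tests follows the idea of \cite{FGLSS}.

\pf{Theorem~\ref{th:exact}}
Let the automaton have alphabet $\Delta_0$, initial state $p_0$, and accepting set $F$. Write its next state as $\mathrm{next}(p,a,c)$, where $c\in\{0,1\}$ is a fair coin.

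\smallskip
\emph{A constraint system.} We use finitely many variables with values in $\{1,2,3,4\}$. A \emph{solution} is a jointly distributed family of random variables $X(y)$, one for each variable $X$ and each $y\in\Delta_0^*$, that are individually uniform and satisfy the constraints almost surely. A \emph{local constraint} relates at most four variables at the same $y$. It may depend on the last letter of $y$, which we take to be $\epsilon$ for $y=\epsilon$. A \emph{copy constraint} has the form $X^-(ya)=X(y)$, where $X^-$ is a new variable.

Take variables $R,D_{p,c},B_p,B_p'$, and $B_F$. Let $\langle p,c\rangle_y$ be the event that $D_{p,c}(y)$ and $R(y)$ have different parities. We impose the following, using copy constraints to refer to the previous word.
\begin{enumerate}
\item $R(ya)=R(y)$, and for each $y$ the events $\langle p,c\rangle_y$ are pairwise disjoint.
\item One of $\langle p_0,0\rangle_\epsilon$ and $\langle p_0,1\rangle_\epsilon$ holds. If $\langle p,c\rangle_y$ holds and $p'=\mathrm{next}(p,a,c)$, then one of $\langle p',0\rangle_{ya}$ and $\langle p',1\rangle_{ya}$ holds.
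\item $\langle p,0\rangle_y$ holds if and only if $B_p(y)$ is odd and $B'_p(y)$ is even. Likewise, $\langle p,1\rangle_y$ holds if and only if $B_p(y)$ is even and $B'_p(y)$ is odd.
\item If $\langle p,c\rangle_y$ holds and $p\in F$, then $B_F(y)$ is odd.
\end{enumerate}
In a solution, exactly one event $\langle p,c\rangle_y$ holds at each $y$. The variables $B_p(y)$ and $B_p'(y)$ are odd with the same probability, so item~3 gives $\Pr\langle p,0\rangle_y=\Pr\langle p,1\rangle_y$. By induction on $y$, the state $p$ selected at $y$ is distributed as the state of the automaton after $y$. By item~4, $y$ is accepted with probability at most $1/2$.

Conversely, suppose every word is accepted with probability at most $1/2$. Run the automaton with an independent coin for each word, and take $R$ uniform and independent of these coins. The run and $R$ determine the parities of the $D_{p,c}$, which are fair. When the state is not $p$, give $B_p$ and $B_p'$ a common fresh fair parity. Enlarge the acceptance event to one of probability $1/2$, and let $B_F$ be odd exactly there. Adding a fresh fair bit to each parity gives a solution.

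\smallskip
\emph{Reduction to pairs.} A local constraint is a list of forbidden conjunctions $X_1=i_1,\dots,X_4=i_4$, where a conjunct may be repeated. For each of them add a variable $Y$, and forbid instead the four pairs $(Y=k,\ X_k=i_k)$. The new constraints imply the old one.

Conversely, a solution of the old system extends. For a nonempty proper subset $I\subset\{1,2,3,4\}$, the probability that $X_k\ne i_k$ for some $k\in I$ is at least $3/4\ge|I|/4$. For the full set it is $1$. By the weighted form of Hall's theorem, there is a uniform $Y$ with $X_Y\ne i_Y$ almost surely. At words where the constraint is inactive, take any uniform $Y$.

Call a statement $X=i$ a \emph{literal}. The system now consists of \emph{forbidden pairs} $(s,s')$ of literals at the same word, which depend on its last letter, and \emph{forbidden successions} $(s,s')$, with $s$ at $y$ and $s'$ at $ya$. We add as forbidden pairs all pairs of distinct literals of the same variable. In every case $s\ne s'$.

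\smallskip
\emph{The plant.} The uncontrollable events are the letters of $\Delta_0$, an event $\beta$, and an event $\beta_s$ for each literal $s$. The controllable events are $\sigma_{s,s'}$ and $\bar\sigma_{s,s'}$ for $s\ne s'$. From the initial state, $\beta_s$ leads to $(s,0,\epsilon)$, the start of \emph{branch $s$}. For $\lambda\in\Delta_0\cup\{\epsilon\}$ and $a\in\Delta_0$, the branch has the transitions
\[
 (s,0,\lambda)\xrightarrow{a}(s,0,a),\qquad
 (s,0,\lambda)\xrightarrow{\beta}(s,1,\lambda),\qquad
 (s,1,\lambda)\xrightarrow{a}(s,2).
\]
If $(s,s')$ is a forbidden pair for the last letter $\lambda$, then $(s,1,\lambda)$ demands $\sigma_{s,s'}$ and $(s',1,\lambda)$ forbids it. If $(s,s')$ is a forbidden succession, then $(s,2)$ demands $\bar\sigma_{s,s'}$ and every $(s',1,\lambda)$ forbids it. For each literal $s$ there is an attack $A_{\alpha_s}$, with $\alpha_s:=\{\beta_s,\beta\}\cup\Sigma_c$.

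The language $K$ is controllable. No event is both demanded and forbidden within one branch. Against $A_{\alpha_s}$ alone, the supervisor can identify the branch: it is $s'$ if the log contains some $\beta_{s'}$ with $s'\ne s$, and otherwise it is $s$. So $K$ is observable for $\{A_{\alpha_s}\}$.

Given a solution, let the supervisor erase from its log all symbols outside $\Delta_0$, which leaves an uncorrupted word $y$. It enables $\sigma_{s,s'}$ exactly when $s$ holds at $y$. It enables $\bar\sigma_{s,s'}$ exactly when $y=y'a$ and $s$ holds at $y'$. A play that enters $(s,1,\lambda)$ at the word $y$ is won almost surely on the event that $s$ holds at $y$. A play that enters no such state is always won. Thus $v\ge1/4$.

Conversely, let $v\ge1/4$, and draw $f$ from an optimal policy, which exists by Proposition~\ref{pr:value}. Let $\Omega_s(y)$ be the event that $f(y)$ meets all requirements of $(s,1,\lambda)$, where $\lambda$ is the last letter of $y$. Let $\Omega_s(y,a)\subset\Omega_s(y)$ be the event that $f(ya)$ also meets those of $(s,2)$. The adversary $A_{\alpha_s}$ can follow branch $s$, delete all symbols of $\alpha_s$, and attempt all these events. Hence both events have probability at least $1/4$.

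A forbidden pair gives disjoint events $\Omega_s(y)$ and $\Omega_{s'}(y)$. The four events of one variable therefore have probability exactly $1/4$ each. They define a uniform $X(y)$, and these variables avoid all forbidden pairs. Moreover, $\Omega_s(y,a)=\Omega_s(y)$ up to a null set. For a forbidden succession $(s,s')$, the event $\Omega_s(y,a)$ is disjoint from $\Omega_{s'}(ya)$. We have obtained a solution.

Thus $v\ge1/4$ if and only if no word is accepted with probability greater than $1/2$.\done

\begin{remark}[Complexity]
Theorem~\ref{th:main} approximates $v$ in time bounded by a tower of exponentials of fixed height. It does not give a practical algorithm. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm is polynomial in the size of the system and $1/\delta$. To see this, use the plant above with one variable for each of the $k$ vertices of a graph, and forbid equal values on adjacent vertices. If the graph is $4$-colorable, a random permutation of the colors gives $v\ge1/4$. If $v>1/4-1/(4k)$, the events $\Omega_s(\epsilon)$ leave each vertex uncolored with probability less than $1/k$, so a proper coloring exists. Accuracy $1/(10k)$ therefore decides $4$-colorability.\fin
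\end{remark}

\section{Decentralized supervisors}\label{se:dec}

Distributed supervision is another direction raised in \cite{WTH}. Consider the game of Section~\ref{se:game} with two supervisors and no attack. For $i=1,2$, supervisor $f_i$ sees $P_i(w)$ and decides the attempts of a single controllable event $\sigma_i$. The pair $(f_1,f_2)$ may have any joint distribution. The value is the supremum of the winning probabilities that can be guaranteed against all plays.

\begin{theorem}\label{th:dec}
For two supervisors with shared randomness, no algorithm distinguishes the systems of value at most $1/4$ from those of value at least $1/2$.\fin
\end{theorem}

The use of a single log in Theorem~\ref{th:main} is therefore essential. The proof is an encoding of computation histories, in the spirit of the undecidability results for exact decentralized decisions in \cite{Tripakis,Yin}.

\pf{Theorem~\ref{th:dec}}
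Take a deterministic Turing machine with initial configuration $c_{\rm in}$, and write $c^+$ for the successor of a configuration $c$. On the lists of configurations in which exactly the last one is halting, define
\[
 \Phi(c_0\#c_1\#\cdots\#c_k):=c_{\rm in}\#c_0^+\#\cdots\#c_{k-1}^+ .
\]
A finite transducer with accepting states computes this partial function. The function preserves the number of entries, and after $j$ applications the first $\min\{j,k+1\}$ entries agree with the true computation. So $\Phi$ has a fixed point if the machine halts, and no periodic point otherwise.

The plant first chooses, unobservably, between this transducer and the identity transducer. Each transducer transition is a separate uncontrollable event. The map $P_1$ shows the symbol it reads, and $P_2$ the symbol it writes. At an accepting state, an unobservable uncontrollable event chooses a sign $s$. It leads to a state that requires the decisions $(s,s)$ on $(\sigma_1,\sigma_2)$ for the identity, and $(s,-s)$ for $\Phi$.

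If $\Phi(u)=u$, four plays with the observations $(u,u)$ require four different pairs of decisions. The value is then at most $1/4$. If $\Phi$ has no periodic point, the graph with edges $\{u,\Phi(u)\}$ is a forest, and has a proper coloring $\chi$ by signs. Let both supervisors use $\chi$ or both use $-\chi$, according to one fair coin. They win every play with probability at least $1/2$.\done

\section{Conclusion}

For a single supervisor facing finite-state real-time attacks, the optimal probability of never making a mistake can be approximated to any accuracy, and finite-state randomized supervisors come arbitrarily close to it. Approximation is the appropriate goal, since a saddle point may not exist and comparison of the value with $1/4$ is undecidable.

\medskip

The exact complexity of approximation remains open, with a large gap between NP-hardness and our upper bound. Our proof does not cover adversaries that rewrite past log entries or read the supervisor's full commands. Nor does it cover specifications that leave some decisions optional, since the plant's behavior could then reveal the supervisor's coins.

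\end{document}
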